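# A Short Proof of the van der Laan–Jewell Efficiency Theorems for Current Status Data on a Counting Process.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A counting process with $k$ ordered jump times is inspected once, at an independent time $C$. In a second data structure the last jump time is recorded if it precedes $C$. Van der Laan and Jewell gave conditions under which both models have a saturated tangent space, so that every regular and asymptotically linear estimator is efficient.

We give a short proof of both theorems for every $k$, without projections or inversion of information operators. We assume that the marginal distribution functions of the jump times are continuous, strictly increasing on supports that are intervals starting at zero, and strictly ordered. These assumptions are weaker than the original ones: no densities are needed, the supports may be unbounded, and the distribution of $C$ is arbitrary.

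*Some key words:* Asymptotic efficiency, Current status data, Kaplan-Meier estimator, Saturated tangent space.

## 1 Introduction.

This paper concerns two theorems of van der Laan and Jewell (2003), whose numbering we quote from the version of May 2001. We describe the two data structures and the earlier work on each, and then compare our proof with the original one.

### 1.1 One inspection of a counting process.

Let $T_1<\dots<T_k$ have joint distribution $F$ and marginal distribution functions $F_1,\dots,F_k$, and put $N(t)=\sum_{j=1}^k I(T_j\le t)$. Let $C\sim G$ be independent of these times, with $F$ and $G$ unspecified. The first data structure is $(C,N(C))$. It arises when a progressive disease is staged at a single examination; see Jewell and van der Laan (1995) for applications.

Keeping only $(C,I(T_j\le C))$ leaves ordinary current status data on $T_j$, for which the nonparametric maximum likelihood estimator is an isotonic regression. Following van der Laan and Jewell, we call it the reduced data NPMLE (RNPMLE). Groeneboom and Wellner (1992) and Huang and Wellner (1995) give conditions under which it yields regular and asymptotically linear estimators of functionals $\mu_j=\int(1-F_j)(u)r(u)\,du$. The question is whether the reduction loses efficiency.

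### 1.2 One inspection, with a right-censored last event.

Write $T=T_k$, $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. The second data structure is $(\tilde T,\Delta,N(\tilde T))$. Here the same question arises for the Kaplan-Meier estimator, which uses only $(\tilde T,\Delta)$.

The case $k=2$ is the survival-sacrifice model of Dinse and Lagakos (1982) and Turnbull and Mitchell (1984). Van der Laan, Jewell and Peterson (1997) obtained efficiency of the Kaplan-Meier estimator in that case, and Gomes, Groeneboom and Wellner (2019) returned to the model. For general $k$, the only proof of saturation we know, for either data structure, is that of van der Laan and Jewell.

### 1.3 Organization and comparison with the earlier proof.

Sections 2 and 3 treat the two data structures. The original proof calculates adjoints of score operators, inverts information operators and composes projections, with details for $k=3$, to obtain efficient score operators. It then identifies a null space. For the second data structure it also quotes the saturation of the ordinary right-censoring model.

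We retain two ideas of van der Laan and Jewell: the marginals can be perturbed separately, and saturation can be checked on the orthogonal complement. The simplification is that the unprojected scores already settle the matter. A function orthogonal to the scores for $F_j$ takes equal values in states $j-1$ and $j$, so a function orthogonal to all of them ignores the state. This gives the first theorem. It also reduces the second to ordinary right-censored data, which we handle by taking expectations in two pointwise identities.

Neither saturation proof uses an earlier result on censored data. For the statistical consequences we use standard efficiency theory. As in the original paper, regularity and asymptotic linearity of the two classical estimators in their own models are inputs and are not reproved.

## 2 One inspection of a counting process.

We begin with the submodels used in both theorems.

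### 2.1 Tangent spaces and a family of submodels.

Set $F_0\equiv1$, $F_{k+1}\equiv0$ and
$$p_m(c)=P(N(c)=m)=F_m(c)-F_{m+1}(c),\qquad m=0,\dots,k.$$
Our assumption is that, for some $0<\tau_1\le\dots\le\tau_k\le\infty$,
$$
\begin{aligned}
&F_j\text{ is an increasing homeomorphism of }(0,\tau_j)\text{ onto }(0,1), && j=1,\dots,k,\\
&F_j>F_{j+1}\text{ on }(0,\tau_{j+1}), && j=1,\dots,k-1.
\end{aligned}\tag{1}
$$
It follows that $p_{j-1}$ and $p_j$ are continuous and positive on $(0,\tau_j)=\{c:0<F_j(c)<1\}$.

Conditions (3) and (10) of van der Laan and Jewell imply (1). Those conditions require $\tau_1<\dots<\tau_k<\infty$, a density for $F_j$ that is positive on $[0,\tau_j]$ and zero elsewhere, $F_j>F_{j+1}$ on $(0,\tau_j]$, and a density for $G$. On the remaining interval $(\tau_j,\tau_{j+1})$ one then has $F_j=1>F_{j+1}$.

Let $P=P_{F,G}$ be the law of one observation, and let $L_0^2(P)$ be the space of its square integrable functions with mean zero. As in the original proof, a submodel is a path $\epsilon\mapsto P_\epsilon$ of laws in the model, with $P_0=P$, along which each of $dF_1,\dots,dF_k,dG$ is multiplied by $1+\epsilon\times(\text{a bounded function})$. The tangent space is the closed linear span of the scores of these paths. It is *saturated* if it equals $L_0^2(P)$, and then admitting more paths does not change it.

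Saturation gives efficiency for a standard reason (Bickel, Klaassen, Ritov and Wellner, 1993, section 3.3). If an estimator is regular and asymptotically linear with influence curve $D\in L_0^2(P)$, then the parameter has derivative $E(Ds)$ along a submodel with score $s$. The Cramér-Rao bound in that submodel is $\{E(Ds)\}^2/E(s^2)$. The scores below form a dense linear subspace of $L_0^2(P)$, so the supremum of these bounds is $E(D^2)$, the estimator's asymptotic variance.

Let $\psi_1,\dots,\psi_k$ be continuously differentiable functions on $[0,1]$ with compact support in $(0,1)$, and let $h$ be bounded with $\int h\,dG=0$. Put $\phi_j=\psi_j\circ F_j$, $\phi_0=\phi_{k+1}=0$, and
$$F_{j,\epsilon}=F_j+\epsilon\phi_j,\qquad dG_\epsilon=(1+\epsilon h)\,dG.\tag{2}$$
Since $F_j$ is continuous, $dF_{j,\epsilon}=\{1+\epsilon\psi_j'(F_j)\}\,dF_j$.

**Lemma 2.1** *Assume (1). For small $|\epsilon|$, the functions $F_{1,\epsilon},\dots,F_{k,\epsilon}$ are the marginal distribution functions of a strictly increasing sequence of random variables.*

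**Proof of lemma 2.1.** For small $|\epsilon|$, the map $u\mapsto u+\epsilon\psi_j(u)$ is an increasing homeomorphism of $[0,1]$. Also $\phi_j$ vanishes outside a compact subset of $(0,\tau_j)$, on which $p_{j-1}$ and $p_j$ are bounded away from zero. Hence, for some constant $K$,
$$|\phi_m-\phi_{m+1}|\le Kp_m,\qquad m=0,\dots,k.\tag{3}$$
Thus $F_{j,\epsilon}-F_{j+1,\epsilon}\ge(1-K|\epsilon|)p_j$, and the perturbed marginals satisfy (1) with the same $\tau_j$.

Now use the usual quantile coupling $T_j=F_{j,\epsilon}^{-1}(U)$, with $U$ uniform on $(0,1)$. We have
$$F_{j+1,\epsilon}(T_j)<F_{j,\epsilon}(T_j)=U=F_{j+1,\epsilon}(T_{j+1}),$$
so $T_j<T_{j+1}$. $\square$

### 2.2 The saturation theorem.

**Theorem 2.1** *Let $Y=(C,N(C))$, where $C\sim G$ is independent of $(T_1,\dots,T_k)\sim F$, $T_1<\dots<T_k$, and $F$ and $G$ are otherwise unspecified. The law $P_{F,G}$ of $Y$ is determined by $F_1,\dots,F_k$ and $G$.*

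*If (1) holds, then for every $G$ the tangent space at $P_{F,G}$ is $L_0^2(P_{F,G})$. Every estimator of a real parameter that is regular and asymptotically linear at such a $P_{F,G}$ is therefore efficient there. In particular, the RNPMLE of $\mu_j$ is efficient whenever it is regular and asymptotically linear at $(F_j,G)$ in the ordinary current status model.*

### 2.3 Proof of theorem 2.1.

**The scores.** By independence,
$$P(C\in dc,\ N(C)=m)=p_m(c)\,dG(c),$$
which proves the first assertion. By lemma 2.1, (2) therefore defines a submodel through $P$. Its score is
$$s(c,m)=h(c)+\frac{\phi_m(c)-\phi_{m+1}(c)}{p_m(c)}.\tag{4}$$
This is bounded, by (3), and linear in $(\psi_1,\dots,\psi_k,h)$. Let $V\in L_0^2(P)$ be orthogonal to all these scores. We must show that $V=0$.

**Comparing adjacent states.** Taking only $\psi_j$ to be nonzero gives
$$0=E(Vs)=\int\psi_j(F_j(c))\,\{V(c,j)-V(c,j-1)\}\,dG(c).\tag{5}$$
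The difference in braces is $G$-integrable on compact subsets of $(0,\tau_j)$, since $p_{j-1}$ and $p_j$ are bounded away from zero there. For $[a,b]\subset(0,\tau_j)$, let $\psi_j$ decrease to the indicator of $[F_j(a),F_j(b)]$. By dominated convergence, the difference has integral zero over $[a,b]$. Hence
$$V(c,j)=V(c,j-1)\quad\text{for $G$-almost every }c\in(0,\tau_j).\tag{6}$$

Suppose two states $m<m'$ both have positive probability at time $c$. For each $j$ with $m<j\le m'$ we have $F_j(c)=P(N(c)\ge j)\in(0,1)$, so $c\in(0,\tau_j)$. Thus, for $c$ outside one $G$-null set, (6) gives $V(c,m)=V(c,m')$. In other words, $V$ is almost surely a function of $C$.

**Conclusion.** Taking only $h$ to be nonzero, and using $EV=0$, gives $E(V\mid C)=0$. So $V=0$, and the scores (4) are dense in $L_0^2(P)$.

Efficiency follows as in section 2.1. Every submodel induces a submodel for $(C,I(T_j\le C))$, so regularity and asymptotic linearity pass from the reduced model to the full one. This gives the assertion about the RNPMLE. $\square$

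**Remark.** For the RNPMLE, van der Laan and Jewell refer to conditions listed in their lemma 2.1, whose only role is to supply regularity and asymptotic linearity. We state that hypothesis directly because, read literally, their list asks of the density $g$ and the weight $r$ only that $g$ be positive and $r$ bounded.

That is not enough. Take $k=1$, $F_1$ uniform on $[0,1]$, $r=1$, and $g(c)=3c^2$ on $(0,1]$ with $g(0)=1$. An influence curve $D$ of a regular estimator would satisfy $E(Ds)=-\int\psi_1(c)\,dc$. The calculation in (5) would then give $D(c,1)-D(c,0)=-1/g(c)$, and so $E(D^2)\ge\int_0^1c(1-c)/g(c)\,dc=\infty$.

## 3 One inspection, with a right-censored last event.

The same assumption suffices for the second data structure.

**Theorem 3.1** *Let $Y=(\tilde T,\Delta,N(\tilde T))$, with the same model for $(T_1,\dots,T_k,C)$ as in theorem 2.1. The law $P_{F,G}$ of $Y$ is determined by $F_1,\dots,F_k$ and $G$.*

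*If (1) holds, then for every $G$ the tangent space at $P_{F,G}$ is $L_0^2(P_{F,G})$. Every estimator of a real parameter that is regular and asymptotically linear at such a $P_{F,G}$ is therefore efficient there. In particular, if also $P(C>t)>0$, the Kaplan-Meier estimator of $S_k(t)=1-F_k(t)$ is efficient.*

### 3.1 The Kaplan-Meier estimator.

The last assertion follows from saturation once the estimator is known to be regular and asymptotically linear. For $P(\tilde T>t)>0$ this is classical: the estimator is a Hadamard differentiable function of the empirical law of $(\tilde T,\Delta)$, and that function returns $S_k(t)$ at the true law (van der Vaart, 1998, chapter 20).

The remaining case $t\ge\tau_k$ is degenerate, since $S_k(t)=0$ along every submodel. Fix $L>0$ and choose $s_n$ with $nS_k(s_n)=L$. Among $n$ observations, the probability of a censored one beyond $s_n$ is at most $L\,P(s_n<C<\tau_k)\to0$. The probability of no uncensored one beyond $s_n$ is at most $e^{-LP(C>t)}$. As $L$ is arbitrary, with probability tending to one the largest observation is uncensored and the estimator equals zero. By contiguity, it is regular with influence curve zero.

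### 3.2 Proof of theorem 3.1.

**The scores.** Since $\Delta=I(N(\tilde T)=k)$, we identify $Y$ with $(\tilde T,N(\tilde T))$. Its law is
$$
P(\tilde T\in dx,\ N(\tilde T)=m)=
\begin{cases}
p_m(x)\,dG(x), & m<k,\\
P(C\ge x)\,dF_k(x), & m=k.
\end{cases}
$$
This proves the first assertion, and (2) again defines a submodel. Its score is (4) for $m<k$, and
$$s(x,k)=\psi_k'(F_k(x))+E\{h(C)\mid C\ge x\}.$$
The score is linear in $(\psi_1,\dots,\psi_k,h)$, and $dP_\epsilon/dP=1+\epsilon s+O(\epsilon^2)$ uniformly. Let $V\in L_0^2(P)$ be orthogonal to all these scores.

**Removing the marker.** For $j<k$, equations (5) and (6) hold unchanged. The comparison of states in section 2.3 shows that $V$ does not distinguish between the states $m<k$. So, for some functions $w$ and $v$, almost surely
$$V=w(T)I(T\le C)+v(C)I(T>C).$$
Thus $V$ is a function of the independent pair $(T,C)$, and its mean under $P_\epsilon$ is
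$$E\big[V\{1+\epsilon\psi_k'(F_k(T))\}\{1+\epsilon h(C)\}\big].$$
The derivative at $\epsilon=0$ is $E(Vs)=0$, so $V$ is orthogonal to every $\psi_k'(F_k(T))$ and every $h(C)$.

The functions $\psi_k'$ are exactly the continuous functions with compact support in $(0,1)$ and integral zero, which are dense in $L_0^2(0,1)$. The variable $F_k(T)$ is uniform and determines $T$ almost surely. Together with $EV=0$, this gives
$$E(V\mid T)=E(V\mid C)=0.\tag{7}$$

**Two identities.** Fix $t$ with $P(\tilde T>t)>0$, and put
$$A=w(T)I(T\le t),\qquad B=v(C)I(C\le t).$$
These variables are independent. They are square integrable, because $V=A$ on $\{T\le t<C\}$ and $V=B$ on $\{C\le t<T\}$, so that
$$E(A^2)P(C>t)+E(B^2)P(T>t)\le E(V^2).$$
The following identities hold pointwise:
$$V\{I(T\le t)-I(C\le t)\}=A\,I(C>t)-B\,I(T>t),\tag{8}$$
$$V(A+B)=V^2I(\tilde T\le t)+AB.\tag{9}$$
In (8), the two sides agree on the two events just mentioned and vanish elsewhere. For (9), if $T\le C$ then $VA=V^2I(\tilde T\le t)$ and $VB=AB$; if $T>C$, exchange $A$ and $B$.

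By (7), both left-hand sides have mean zero. From (8) we get $E(A)P(C>t)=E(B)P(T>t)$, and hence $E(A)E(B)\ge0$. From (9) we then get
$$E\{V^2I(\tilde T\le t)\}=-E(A)E(B)\le0.$$

**Conclusion.** Let $t$ increase to the upper endpoint $\tau\le\infty$ of the law of $\tilde T$. We find that $V=0$ almost surely on $\{\tilde T<\tau\}$. If $\{\tilde T=\tau\}$ has positive probability, then $V$ is almost surely the constant $v(\tau)$ on this event, because $T$ has no atoms. That constant is zero since $EV=0$.

Hence $V=0$, and the scores are dense in $L_0^2(P)$. The efficiency assertions follow from sections 2.1 and 3.1. $\square$

**Remark.** That (7) forces $V=0$ is the known saturation of the right-censoring model (Bickel, Klaassen, Ritov and Wellner, 1993; see also Gill, van der Laan and Robins, 1997). It is commonly obtained by representing mean-zero functions as martingale integrals, as in Nan, Emond and Wellner (2004). Identities (8) and (9) replace that representation here.
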